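# A converse to the Malliavin concentration inequalities for the Itô stochastic integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dung proved concentration inequalities for Itô integrals whose quadratic variation has a Malliavin differentiable majorant. We determine how much information this hypothesis carries. Every continuous local martingale whose quadratic variation has the exponential moments implied by the hypothesis is, in law and up to a time change, an Itô integral satisfying it, with an arbitrarily small loss in the constant. At the exact constant, a majorant of size $r$ needs the additive correction $\sqrt{2\ln\ln r}$, which is optimal up to a bounded term. The time change cannot be omitted. When the majorant has a bounded derivative, we deduce the exact first correction to the reflection principle as this bound tends to zero, and a sharp triple exponential small ball estimate.

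## 1. Introduction

Let $B$ be a Brownian motion on $[0,T]$, with completed natural filtration $(\mathcal F_t)$. For a progressively measurable $u$ with $\int_0^Tu_t^2dt<\infty$ a.s., write
$$M_t=\int_0^tu_s\,dB_s,\qquad M^*=\sup_{t\le T}M_t,\qquad V=\langle M\rangle_T .$$
When $V$ is bounded, $M^*$ has a Gaussian tail. To treat unbounded integrands, Dung [8] introduced the following hypothesis, in which $\alpha\in[0,1]$, $c>0$ and $D$ is the Malliavin derivative.

**H$(\alpha,c)$.** *There is an adapted process $\bar u$, with $\bar u_t\in\mathbb D^{1,2}$ for all $t$ and $\bar\sigma^2:=E\int_0^T\bar u_t^2dt<\infty$, such that almost surely*
$$V\le\int_0^T\bar u_t^2dt,\qquad \int_0^T\!\!\int_0^s|D_r\bar u_s|^2drds\le c\Big(\int_0^T\bar u_t^2dt\Big)^\alpha .$$

Theorem 3.1 of [8] bounds the tail of $M^*$ under H$(\alpha,c)$. For $\alpha=0$ it gives
$$P(M^*>x)\le2\exp\bigg(-\frac{2x^2}{\big(\bar\sigma+\sqrt{\bar\sigma^2+4\sqrt c\,x}\,\big)^2}\bigg),\qquad x\ge0.\tag{1.1}$$
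The proof uses the hypothesis only to bound the tail of $V$. Since Malliavin regularity is a much stronger property than a tail bound, one might hope to extract more from it. We find out how much more there is.

Let $X$ be a continuous local martingale on any filtered probability space, with $X_0=0$ and $\tau:=\langle X\rangle_\infty<\infty$ a.s. Write $X=\beta_{\langle X\rangle}$, where $\beta$ is a Brownian motion, and put $\widehat X=(\tau,\beta_{\cdot\wedge\tau})$. We call $M$ a *time-changed copy* of $X$ if $\widehat M$ and $\widehat X$ have the same law. The two martingales then have the same joint law of maximum, minimum, terminal value and total quadratic variation. Set
$$g_\alpha(v)=\frac{v^{(1-\alpha)/2}}{1-\alpha}\quad(\alpha<1),\qquad g_1(v)=\tfrac12\ln(1+v),$$
$$c_\alpha(X)=\inf\big\{c>0:\ E\exp\big(g_\alpha(\tau)^2/(2c)\big)<\infty\big\}.$$
A consequence of our main theorem (Corollary 3.2) is the identity
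$$\inf\{c:\ X\text{ has a time-changed copy satisfying H}(\alpha,c)\}=c_\alpha(X).\tag{1.2}$$
Thus any statement about the law of $\widehat M$ that follows from H$(\alpha,c)$ is true of every continuous local martingale with $c_\alpha(X)<c$. The inequalities of [8] can be improved no further than this Novikov-type condition allows.

At the exact constant, regularity does carry additional information. Put
$$\ell(r)=\sqrt{2\ln\ln(e^e+r)},\qquad r\ge0.$$
Theorem 3.1 provides a single random variable $\Lambda$, with $\|D\Lambda\|\le1$, such that whenever $P(g(\tau)>r)\le e^{-r^2/2}$ for all $r\ge0$, some time-changed copy of $X$ satisfies
$$g(V)\le\Lambda+\ell(\Lambda)\quad\text{a.s.}\tag{1.3}$$
Theorem 3.2 shows that $\ell$ is optimal up to an additive constant. Theorem 3.3 shows that without the time change there may be no majorant at all, however thin the tail of $\tau$ is. These results concern the hypothesis as stated in [8]. They make no claim of optimality for the smaller class in which $\bar u=u$.

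Earlier work that we know of goes from regularity to tails. Besides [8], see [17, Chapter 9] and [13] for Wiener functionals, and [3] for stochastic integrals. Martingale tail bounds under exponential moment conditions on the quadratic variation appear in [11]. We know of no earlier converse of the form (1.2) or (1.3).

Several of our tools are classical. Encoding a rare event by a positive martingale goes back to Ville [18], and time changes of Brownian martingales underlie Bass's embedding [2]. The obstacle here is that a time change of a Brownian filtration need not be Brownian [9]. We avoid it by an approximation along stopping times, in the spirit of [4]. The lower bound uses Föllmer's drift [12] as a coupling, as in [15].

Section 2 collects facts about Lipschitz functionals. Section 3 contains the converse theorem and the two results on its optimality. Section 4 gives two sharp estimates under H$(0,c)$.

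## 2. Preliminaries

We work on the canonical Wiener space. Let $\mathcal H$ be the Cameron–Martin space, with $\|h\|^2=\int_0^T\dot h_t^2dt$. Let $\mathcal H_0$ be the countable subgroup of those $h$ for which $\dot h$ is a dyadic step function with rational values. We call $F$ *$L$-Lipschitz* if $F\in\mathbb D^{1,2}$ and $\|DF\|_{L^2[0,T]}\le L$ a.s. This class is closed under finite maxima and under $L^2$ limits.

The standard normal distribution function is denoted by $\Phi$, and $C$ denotes an absolute constant. The function $\ell$ is concave, with $\ell(0)=\sqrt2$ and $0<\ell'(r)\le\min(1/50,1/r)$. Consequently,
$$\ell(2r)\le\ell(r)+1,\qquad \ell(r)\le\ell(1/\varepsilon)+\varepsilon r\quad(\varepsilon>0).\tag{2.1}$$

**Lemma 2.1** ([17, Theorem 9.1.1]). *If $F$ is $L$-Lipschitz, then $P(F\ge EF+Lr)\le e^{-r^2/2}$ for $r\ge0$.*

The next lemma is also known in substance; see [10] and [5].

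**Lemma 2.2.** *(i) Suppose that $F$ is $L$-Lipschitz, or that $F$ is bounded and Borel with $|F(\omega+h)-F(\omega)|\le L\|h\|$ for all $h\in\mathcal H_0$. Then $F$ has a Borel version, with values in $[-\infty,\infty]$, such that*
$$F(\omega+h)\le F(\omega)+L\|h\|\quad\text{for all }\omega\text{ and all }h\in\mathcal H.$$

*(ii) For a Borel set $A$, let $A^+$ be the set of $\omega$ such that $\omega+h\in A$ for some $h\in\mathcal H_0$ with $\|h\|<2$. Then $P(A^+)\ge\Phi(\Phi^{-1}(P(A))+1)$.*

*Proof.* (i) In either case, the conditional expectation of $F$ given the $2^n$ normalized dyadic increments of $B$ is an $L$-Lipschitz function of these increments, in the Euclidean sense. Take the upper limit of these functions as $n\to\infty$ and use martingale convergence.

(ii) Let $d(\omega)=3\wedge\inf\{\|h\|:h\in\mathcal H_0,\ \omega+h\in A\}$, and let $\tilde d$ be the version given by (i) with $L=1$. Borell's inequality [5] states that adding the closed unit ball of $\mathcal H$ to a set of probability $p$ gives a set of probability at least $\Phi(\Phi^{-1}(p)+1)$. Apply it to $\{\tilde d\le0\}$, and note that $A\subset\{d=0\}$ and $\{d\le1\}\subset A^+$. ∎

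Part (i) of the following lemma is the computation made in [8].

**Lemma 2.3.** *(i) Under H$(\alpha,c)$ there is a $\sqrt c$-Lipschitz $F$ with $g_\alpha(V)\le F$.*

*(ii) If $g_\alpha(V)\le F$ for an $\mathcal F_{T/2}$-measurable $\sqrt c$-Lipschitz $F$, then H$(\alpha,c)$ holds.*

*For $\alpha=0$ one can take $\|F\|_2=\bar\sigma$ in both parts.*

*Proof.* (i) Put $\bar V=\int_0^T\bar u_t^2dt$. The Cauchy–Schwarz inequality gives $\|D\bar V\|\le2\sqrt c\,\bar V^{(1+\alpha)/2}$. Since $g_\alpha'(v)\le\frac12v^{-(1+\alpha)/2}$, the variable $g_\alpha(\varepsilon+\bar V)$ is $\sqrt c$-Lipschitz. Letting $\varepsilon\to0$ shows that $F=g_\alpha(\bar V)$ works.

(ii) Let $f(y)=((1-\alpha)y)^{1/(1-\alpha)}$ if $\alpha<1$, and $f(y)=e^y$ if $\alpha=1$. Then $f'=f^\alpha$ and $f(g_\alpha(v))^2\ge v$. Take $\bar u_t=\sqrt{2/T}\,f(F)\mathbf 1_{[T/2,T]}(t)$. The required integrability follows from Lemma 2.1. Moreover,
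$$\int_0^T\bar u_t^2dt=f(F)^2\ge V,\qquad \int_0^T\!\!\int_0^s|D_r\bar u_s|^2drds=f'(F)^2\|DF\|^2\le cf(F)^{2\alpha}.\qquad∎$$

## 3. Main results

We begin with three lemmas. In the first two, $w$ is the canonical Brownian motion on $[0,\infty)$ and $(\mathcal G_t)$ is its completed filtration. A *step process* is an adapted right-continuous process whose paths are a.s. piecewise constant, with finitely many jumps on bounded intervals. We write
$$\mathcal L_t(v)=\int_0^tv\,dw-\frac12\int_0^tv_r^2\,dr .$$

**Lemma 3.1.** *Let $\rho$ be a finite stopping time, and let $G\ge1$ be integrable and $\mathcal G_\rho$-measurable. There is a nowhere vanishing step process $v$, equal to $1$ on $[\rho,\infty)$, such that*
$$\ln G\le1+\ln EG+\mathcal L_\rho(v)\quad\text{a.s.}$$

*Proof.* By martingale representation, $E[G|\mathcal G_t]=EG\cdot\exp\mathcal L_t(k)$ for a predictable $k$ that vanishes after $\rho$ and satisfies $\int_0^\infty k_t^2dt<\infty$ a.s. Choose elementary step processes $k^n$ with $\int_0^\infty(k^n_t-k_t)^2dt\to0$ in probability. Replacing a zero value at time $t$ by $2^{-n-\lfloor t\rfloor}$, we may assume that $k^n$ never vanishes.

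The processes $\Delta^n=\mathcal L(k^n)-\mathcal L(k)$ tend to zero uniformly on $[0,\infty)$, in probability. After passing to a subsequence,
$$P\big(\sup_t|\Delta^n_t|\ge2^{-n-1}\big)\le2^{-n},\qquad n\ge1.$$
Define $\rho_0=0$ and
$$\rho_n=\inf\{t\ge\rho_{n-1}:|\Delta^n_t-\Delta^n_{\rho_{n-1}}|\ge2^{-n}\}.$$
Then $P(\rho_n<\infty)\le2^{-n}$, so almost surely only finitely many $\rho_n$ are finite. Put $v=k^n$ on $[\rho_{n-1},\rho_n)\cap[0,\rho)$, and $v=1$ on $[\rho,\infty)$. This is a step process, and $|\mathcal L_\rho(v)-\mathcal L_\rho(k)|\le\sum_{n\ge1}2^{-n}=1$. ∎

The reason for using step processes is that the associated time change loses no information.

**Lemma 3.2.** *Let $v$ be as in Lemma 3.1. Let $S_t=\int_0^tv_r^2dr$, let $A$ be the inverse function of $S$, and put $b_s=\int_0^{A_s}v\,dw$. Then $b$ is a Brownian motion. For every right-continuous $(\mathcal G_t)$-adapted process $\eta$, the process $(\eta_{A_s})$ is adapted to the completed natural filtration of $b$.*

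*Proof.* The first claim is the Dambis–Dubins–Schwarz theorem.

In a Brownian filtration every optional process is predictable [16, Chapters IV and V], and hence indistinguishable from a predictable process of the uncompleted filtration [7, Chapter IV]. We may therefore assume that $v$ and $\eta$ are jointly Borel and that their values at time $t$ depend only on $\omega|_{[0,t]}$. Choose a Borel set $\Omega_0$ of full measure on which $v$ has the path properties of Lemma 3.1 and $\int v\,dw$ equals the corresponding finite sum.

Suppose that two distinct paths $\omega,\omega'\in\Omega_0$ give the same path $b|_{[0,s]}$. Let $t_0$ be the largest time up to which they agree. Then $v(\omega)=v(\omega')$ on $[0,t_0]$. Both functions are constant on some interval $[t_0,t_0+\varepsilon]$, so $S(\omega)=S(\omega')$ on $[0,t_0+\varepsilon]$. If $S_{t_0}<s$, the identity
$$w_t-w_{t_0}=(b_{S_t}-b_{S_{t_0}})/v_{t_0}$$
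shows that $\omega$ and $\omega'$ agree beyond $t_0$, a contradiction. Hence $A_s(\omega)=A_s(\omega')\le t_0$, and $\eta_{A_s}$ has the same value at both paths.

It follows that, for each real $a$, the sets $\Omega_0\cap\{\eta_{A_s}\le a\}$ and $\Omega_0\cap\{\eta_{A_s}>a\}$ have disjoint images under the Borel map $b|_{[0,s]}$. By Lusin's separation theorem, these two analytic sets are separated by a Borel set. This proves the required measurability. ∎

We now return to $B$ and define a Brownian motion $b$ on $[0,\infty)$ by
$$b_{t/(T-t)}=\int_0^t\frac{\sqrt T}{T-r}\,dB_r,\qquad t<T.\tag{3.1}$$
Put
$$\Xi=\Big(2\sup_{s\ge0}\big(b_s-s/2\big)\Big)^{1/2},\qquad \Lambda=6+\sup_{s\ge0}\Big(\frac{b_s}{\sqrt{1+s}}-\ell\big(\sqrt{1+s}\big)\Big).$$
The law of $\Lambda$ does not depend on $T$, and $\Lambda\ge6-\ell(1)>4$.

**Lemma 3.3.** *The variable $\Lambda$ is $1$-Lipschitz, and $\Xi+3\le\Lambda+\ell(\Lambda)$ a.s.*

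*Proof.* Each $b_s/\sqrt{1+s}$ is $1$-Lipschitz, so for the first claim it suffices to show that $\Lambda\in L^2$. For $k\ge0$, let $\xi_k$ be the supremum of $b_s/\sqrt{1+s}$ over $e^k\le1+s\le e^{k+1}$. It is $1$-Lipschitz, and
$$E\xi_k\le e^{-k/2}E\sup_{s\le e^{k+1}}b_s<2.$$
On this range of $s$ we have $\ell(\sqrt{1+s})^2\ge2\ln\frac{k+2}4$. Together with $\ell\ge\sqrt2$, this gives $\ell(\sqrt{1+s})\ge\sqrt{2\ln(k+2)}-1$. By Lemma 2.1, for $t\ge1$,
$$P(\Lambda>9+t)\le\sum_{k\ge0}e^{-(t+\sqrt{2\ln(k+2)})^2/2}\le e^{-t^2/2}\sum_{k\ge0}\frac{e^{-\sqrt{2\ln(k+2)}}}{k+2}.$$
The last series converges.

For the second claim, let $s$ attain the supremum defining $\Xi$, and put $r=\sqrt{1+s}$. Then
$$\frac{b_s}r=\Xi+\frac{(r-\Xi)^2}{2r}-\frac1{2r}.$$
If $r\le2\Xi$, then $\ell(r)-\ell(\Xi)\le1$ by (2.1). If $r>2\Xi$, then $\ell(r)-\ell(\Xi)\le r/50\le(r-\Xi)^2/(2r)$. In both cases
$$\Lambda\ge\Xi-\ell(\Xi)+9/2 .$$
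As $\ell(\Xi)\le\sqrt2+\Xi/50$, this implies $\Xi\le2\Lambda$, and so $\ell(\Xi)\le\ell(\Lambda)+1$. The claim follows. ∎

**Theorem 3.1.** *Let $X$ be a continuous local martingale with $X_0=0$ and $\tau=\langle X\rangle_\infty<\infty$ a.s. Let $g$ be a real Borel function such that*
$$P(g(\tau)>r)\le e^{-r^2/2},\qquad r\ge0.\tag{3.2}$$
*Then $X$ has a time-changed copy $M=\int u\,dB$, with $u$ adapted to the natural filtration of $B$, such that $g(V)\le\Lambda+\ell(\Lambda)$ a.s.*

*Proof.* *Step 1: transfer to Wiener space.* On an extension of the original space, $\beta$ is a Brownian motion in a filtration for which $\tau$ is a stopping time. We use the usual representation of a randomized stopping time [1]. Let $\Gamma_t(\beta)=P(\tau\le t\,|\,\beta)$ be a regular conditional distribution function. The increments of $\beta$ after time $t$ are independent of the pair $(\beta|_{[0,t]},\mathbf 1_{\{\tau\le t\}})$, so $\Gamma$ is adapted to the completed filtration of $\beta$. On the space of $w$, put
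$$\beta'_t=w_{1+t}-w_1,\qquad\tau'=\inf\{t:\Gamma_t(\beta')\ge\Phi(w_1)\}.$$
Then $(\beta',\tau')$ has the law of $(\beta,\tau)$, and $\rho=1+\tau'$ is a finite $(\mathcal G_t)$-stopping time.

*Step 2: choice of the clock.* Let $G=\exp\big(\frac12(g(\tau')-1)_+^2\big)$. By (3.2),
$$EG\le1+\int_0^\infty re^{r^2/2}e^{-(r+1)^2/2}dr\le2.$$
Take $v$ from Lemma 3.1 and $S,A,b$ from Lemma 3.2. Since $\mathcal L_\rho(v)=b_{S_\rho}-S_\rho/2$, we obtain
$$(g(\tau')-1)_+^2\le2+2\ln2+\Xi^2,$$
where $\Xi$ is computed from this $b$. Hence $g(\tau')\le\Xi+3$.

*Step 3: the integrand.* Put $\eta_t=\mathbf 1_{[1,\rho)}(t)/v_t$ and $\xi_s=\eta_{A_s}$. By Lemma 3.2, $\xi$ is adapted to the filtration of $b$. It is piecewise constant, and
$$\int_0^s\xi\,db=\beta'_{(A_s-1)_+\wedge\tau'},\qquad\int_0^s\xi_r^2\,dr=(A_s-1)_+\wedge\tau'.$$
Thus $\int\xi\,db$ is a time-changed copy of $X$, and $g(\int_0^\infty\xi_r^2dr)\le\Xi+3$.

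These are statements about functionals of the Brownian motion $b$ alone. They remain true when $b$ is the Brownian motion (3.1). Now set $u_t=\sqrt T\,\xi_{t/(T-t)}/(T-t)$ and apply Lemma 3.3. ∎

**Corollary 3.1.** *Let $m\ge0$ and $L>0$, and suppose that $P(\sqrt\tau>m+Lr)\le e^{-r^2/2}$ for $r\ge0$. For each $\varepsilon\in(0,1]$, the martingale $X$ has a time-changed copy satisfying H$(0,(1+\varepsilon)^2L^2)$ with*
$$\bar\sigma\le m+L\big(\ell(1/\varepsilon)+2\|\Lambda\|_2\big).$$

*Proof.* Apply Theorem 3.1 on $[0,T/2]$ with $g(v)=(\sqrt v-m)/L$, and extend $u$ by zero. By (2.1),
$$\sqrt V\le m+L\ell(1/\varepsilon)+(1+\varepsilon)L\Lambda .$$
The conclusion follows from Lemma 2.3(ii). ∎

**Corollary 3.2.** *Let $\alpha\in[0,1]$. If $c>c_\alpha(X)$, then $X$ has a time-changed copy satisfying H$(\alpha,c)$. If $c<c_\alpha(X)$, it has none.*

*Proof.* Suppose $c>c_\alpha(X)$, and choose $L,\varepsilon>0$ with $L^2>c_\alpha(X)$ and $(1+\varepsilon)L=\sqrt c$. By Markov's inequality, $g=(g_\alpha-m)/L$ satisfies (3.2) when $m$ is large enough. As in the preceding proof, we obtain a copy with
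$$g_\alpha(V)\le F:=m+L\ell(1/\varepsilon)+\sqrt c\,\Lambda,$$
where $\Lambda$ is $\mathcal F_{T/2}$-measurable. Lemma 2.3(ii) applies.

Conversely, if some copy satisfies H$(\alpha,c)$, then Lemmas 2.3(i) and 2.1 give $c_\alpha(X)\le c$. ∎

**Remark 3.1.** For $\alpha<0$, Theorem 3.2 of [8] assumes instead that $E\int_0^T|\bar u_s|^{2-2\alpha}ds<\infty$ and $\int_0^T|\bar u_s|^{-2\alpha}\|D\bar u_s\|^2ds\le c$. Corollary 3.2 holds for this hypothesis too, with $g_\alpha(v)=T^{\alpha/2}v^{(1-\alpha)/2}/(1-\alpha)$. Indeed, the proof in [8] shows that $g_\alpha(V)$ has a $\sqrt c$-Lipschitz majorant. In the other direction, carry out the construction on $[0,\delta]$ with some $c'\in(c_\alpha(X),c)$. Put $\lambda=T/(T-\delta)$ and
$$\bar u_t=\sqrt\lambda\,\big((1-\alpha)F/\sqrt T\big)^{1/(1-\alpha)}\mathbf 1_{[\delta,T]}(t).$$
Then $V\le\int_0^T\bar u_t^2dt$, and the derivative condition holds with constant $\lambda^{-\alpha}c'$. This is less than $c$ for small $\delta$.

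**Example 3.1.** Stop $\beta$ at $\tau=\inf\{t:\beta_t=\theta t-1\}$, where $\theta>1/\sqrt c$. The density of $\tau$ is $(2\pi t^3)^{-1/2}e^{-(1-\theta t)^2/(2t)}$, so $c_0(X)=\theta^{-2}<c$. The resulting integral satisfies H$(0,c)$ and $M_T=\theta V-1$. Hence $\ln P(M_T>x)\sim-\theta x/2$, and the exponential rate $1/(2\sqrt c)$ in (1.1) cannot be increased.

We next show that the term $\ell(\Lambda)$ in Theorem 3.1 is needed.

**Theorem 3.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $M$ be an Itô integral and let $R>0$. Suppose that*
$$P\big(\sup_t|M_t|<\pi/2\big)\le\tfrac18e^{-R^2/2}.$$
*Then every $1$-Lipschitz $F$ with $F\ge\sqrt V\wedge R$ satisfies $EF\ge\ell(R)-C_0$.*

*Proof.* Since $F\ge0$, we may assume that $R$ exceeds a large absolute constant. Use the version of $F$ given by Lemma 2.2(i).

*Step 1: a change of measure.* Let $N_t=e^{\langle M\rangle_t/2}\cos M_t$. Let $\theta$ be the first time at which $N$ equals $0$ or $e^{R^2/2}$, with $\theta=T$ if there is no such time. By Itô's formula, $N_{\cdot\wedge\theta}$ is a bounded nonnegative martingale starting from $1$. Define $dQ=N_\theta\,dP$.

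Under $Q$ we have $|M|<\pi/2$ on $[0,\theta]$. Put
$$v_t=-u_t\tan(M_t)\mathbf 1_{\{t\le\theta\}},\qquad q_t=\int_0^tv_r^2dr,\qquad W_t=B_t-\int_0^tv_r\,dr .$$
By Girsanov's theorem for absolutely continuous measures [14, Chapter III], $W$ is a $Q$-Brownian motion. On an extension of the space, $\int_0^tv\,dW=\gamma_{q_t}$ for a $Q$-Brownian motion $\gamma$. Therefore
$$\langle M\rangle_t\ge2\ln N_t=q_t+2\gamma_{q_t},\qquad t\le\theta.\tag{3.3}$$

*Step 2: switching off the drift.* Fix $t$ and let $B^t=W+\int_0^{\cdot\wedge t}v_r\,dr$. This path equals $B$ on $[0,t]$ and has independent Brownian increments afterwards. Its law under $Q$ is thus absolutely continuous with respect to $P$.

Since $V\ge\langle M\rangle_t$, and $\langle M\rangle_t$ is a function of the path on $[0,t]$, we get $F(B^t)\ge\langle M\rangle_t^{1/2}\wedge R$, $Q$-a.s. Also $\|B^t-W\|=\sqrt{q_t}$. Hence
$$F(W)\ge\big(\langle M\rangle_t^{1/2}\wedge R\big)-\sqrt{q_t}.$$
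This holds simultaneously for all rational $t$, and then by continuity for all $t$. Using (3.3), we obtain, $Q$-a.s.,
$$F(W)\ge\big((s+2\gamma_s)_+^{1/2}\wedge R\big)-\sqrt s\quad\text{for all }s\le q_\theta.\tag{3.4}$$

*Step 3: the fluctuations of $\gamma$.* Let $z=\ell(R)-1$, and consider the events
$$\Omega_1=\{N_\theta=e^{R^2/2}\},\qquad\Omega_2=\Big\{\sup_{s\le R}(s+2\gamma_s)<R^2\Big\},\qquad\Omega_3=\Big\{\sup_{\sqrt R\le s\le R}\frac{\gamma_s}{\sqrt s}\ge z\Big\}.$$
If $0<N_\theta<e^{R^2/2}$, then $\sup_t|M_t|<\pi/2$. So the hypothesis gives $Q(\Omega_1^c)\le1/8$. Clearly $Q(\Omega_2)\to1$ as $R\to\infty$. The Darling–Erdős theorem [6] implies that
$$\sup_{1\le s\le t}\frac{\gamma_s}{\sqrt s}-\sqrt{2\ln\ln t}\longrightarrow0\quad\text{in probability as }t\to\infty.$$
By Brownian scaling, $Q(\Omega_3)\to1$. The probabilities of $\Omega_2$ and $\Omega_3$ depend only on $R$.

On $\Omega_1$ we have $q_\theta+2\gamma_{q_\theta}=R^2$, so $q_\theta>R$ on $\Omega_1\cap\Omega_2$. On the intersection of all three events, (3.4) gives, for some $s\ge\sqrt R$,
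$$F(W)\ge\sqrt{s+2z\sqrt s}-\sqrt s\ge z-\frac{z^2}{2\sqrt s}\ge z-1.$$
Thus $P(F\ge\ell(R)-2)\ge1/2$. By Lemma 2.1, $EF\ge\ell(R)-4$. ∎

Let $\zeta$ be the exit time of $\beta$ from $(-\pi/2,\pi/2)$. Its classical distribution satisfies
$$P(\zeta>t)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}e^{-(2k+1)^2t/2}\le\frac4\pi e^{-t/2}.\tag{3.5}$$
Hence $X=\beta_{\cdot\wedge\zeta}$ satisfies (3.2) with $g(v)=\sqrt v-1$.

**Corollary 3.3.** *Let $M$ be any time-changed copy of $\beta_{\cdot\wedge\zeta}$. Suppose that $\sqrt V\le F+\psi(F)$, where $F\ge0$ is $1$-Lipschitz and $\psi\ge0$ is nondecreasing. Then*
$$\psi(R)\ge\ell(R)-EF-C_0\quad\text{for all }R>0.$$

*Proof.* We have $\sqrt V\wedge R\le F+\psi(R)$ and $\sup_t|M_t|=\pi/2$ a.s. Apply Theorem 3.2. ∎

**Remark 3.2.** Taking $\psi=0$ shows that the infimum in (1.2) need not be attained. Taking $\psi(r)=\varepsilon r$ and $R=1/\varepsilon$ shows that a copy of $\beta_{\cdot\wedge\zeta}$ satisfying H$(0,(1+\varepsilon)^2)$ must have $\bar\sigma\ge\ell(1/\varepsilon)-C$. So Corollary 3.1 is also optimal up to the additive constant.

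It remains to examine the time change. We need to know that a typical path is close to many cells of any fine partition of Wiener space.

**Lemma 3.4.** *For every integer $K\ge1$ there is an integer $n$ with the following property. If $J$ is a Borel function on Wiener space, uniformly distributed on $\{1,\dots,n\}$, then with probability at least $1/2$ the set*
$$\{J(\omega+h):h\in\mathcal H_0,\ \|h\|<4\}$$
*has at least $K$ elements.*

*Proof.* Choose $n$ so that $\Phi(\Phi^{-1}(p)+1)\ge2Kp$ for all $p\le1/n$. Let $U$ be the event that the set has fewer than $K$ elements, and put $A_j=U\cap\{J=j\}$.

No path $\omega$ lies in $K$ of the sets $A_j^+$. Otherwise there would be $K$ points $\omega+h_i\in U$, with distinct values of $J$ and with $h_i\in\mathcal H_0$, $\|h_i\|<2$. This contradicts $\omega+h_1\in U$. By Lemma 2.2(ii),
$$K\ge\sum_jP(A_j^+)\ge2K\,P(U).\qquad∎$$

**Theorem 3.3.** *Let $(p_k)_{k\ge1}$ be any sequence of positive numbers. There is a square integrable Itô integral $X$ on $[0,T]$, with $P(\langle X\rangle_T\ge k+2)\le p_k$ for all $k$, that has the following property. If an Itô integral $M$ has the same law as $X$ on $C[0,T]$, and $g$ is nondecreasing and unbounded above, then $g(V)$ has no Lipschitz majorant. In particular, $M$ satisfies none of the hypotheses H$(\alpha,c)$.*

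*Proof.* By a linear change of time, we may take $T=3$. Choose $\pi_k\in(0,2^{-k})$ with $\sum_{j\ge k}\pi_j\le p_k$. For each $k$, choose $K$ with $(1-\pi_k)^K\le1/2$, and then choose $n$ by Lemma 3.4. For a continuous path $y$, define
$$J=\lceil n\Phi(y_1)\rceil,\qquad Z_j=\sqrt n\,\big(y_{1+j/n}-y_{1+(j-1)/n}\big),\qquad\Sigma_k=\{\Phi(Z_J)>1-\pi_k\}.$$
Under Wiener measure, $\Sigma_k$ has probability $\pi_k$. Put $Y=\sup_kk\mathbf 1_{\Sigma_k}(B)$, and let $X$ have integrand $1$ on $[0,2]$ and $\sqrt Y$ on $(2,3]$. Then $\langle X\rangle_3=2+Y$ is integrable and has the required tail.

Let $M=\int u\,dB$ have the law of $X$, and suppose that $g(V)\le F$ with $F$ $L$-Lipschitz. Fix $k$, and evaluate $J$, $Z_j$ and $\Sigma_k$ at the path $M$. Then $|u|=1$ a.e. on $[0,2]$, and $V\ge k+2$ a.s. on $\Sigma_k$.

Apply Lemma 3.4 to $J$, on the Wiener space over $[0,1]$, and extend the shifts as constants after time $1$. On an $\mathcal F_1$-measurable event of probability at least $1/2$, we can select $h_1,\dots,h_K$, of norm less than $4$, for which the indices $j_i=J(\omega+h_i)$ are distinct. The selection can be made $\mathcal F_1$-measurable, with values in a countable set.

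For each fixed shift $h$ that is constant after time $1$,
$$Z_j(\omega+h)=\sqrt n\int_{1+(j-1)/n}^{1+j/n}u_t(\omega+h)\,dB_t\quad\text{a.s.}$$
The integrand is adapted and has modulus one. Hence this variable is $\mathcal F_{1+j/n}$-measurable, standard normal, and independent of $\mathcal F_{1+(j-1)/n}$. As the indices $j_i$ are distinct, the variables $Z_{j_i}(\omega+h_i)$ are independent standard normals conditionally on $\mathcal F_1$.

Consequently, with probability at least $1/4$, some $\omega+h_i$ belongs to $\Sigma_k$. Only countably many shifts are involved, and each preserves null sets. Lemma 2.2(i) now gives
$$P\big(F\ge g(k+2)-4L\big)\ge1/4\quad\text{for every }k,$$
which is impossible. The last assertion follows from Lemma 2.3(i). ∎

## 4. Applications

In this section $\mathcal M(\sigma,c)$ denotes the class of Itô integrals that satisfy H$(0,c)$ with $\bar\sigma\le\sigma$. The first application uses the converse theorem to build extremal integrals. The second is a property of $\mathcal M(\sigma,c)$ that cannot be seen from the tail of $V$.

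### 4.1. The limit of small derivatives

It is observed in [8] that (1.1) reduces to the classical Gaussian bound, up to a factor $2$, as $c\to0$. The best possible bound has the following expansion.

**Proposition 4.1.** *For fixed $x,\sigma>0$, as $c\to0$,*
$$\sup_{M\in\mathcal M(\sigma,c)}P(M^*>x)=2\Phi\Big(-\frac x\sigma\Big)+(2+o(1))\,\frac x{\sigma^2}\,\Phi'\Big(\frac x\sigma\Big)\sqrt{c\ln(1/c)}.$$

*Proof.* Write $\beta^*_t=\sup_{s\le t}\beta_s$ and $f(a)=P(\beta^*_{a^2}>x)=2\Phi(-x/a)$. Put $\varepsilon=\sqrt c$ and $r=\sqrt{\ln(1/c)}$. We must show that the supremum equals $f(\sigma)+(1+o(1))f'(\sigma)\varepsilon r$.

By Lemmas 2.3(i) and 2.1, $P(\sqrt V>\sigma+\varepsilon r)\le\varepsilon$. The Dambis–Dubins–Schwarz theorem gives $P(M^*>x)\le f(\sigma+\varepsilon r)+\varepsilon$, which is the upper bound.

For the lower bound, we give extra time only to paths that have nearly reached $x$. Fix $\delta\in(0,1)$ and put
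$$L=\frac\varepsilon{1+\delta},\qquad m=\sigma-L\big(\ell(1/\delta)+2\|\Lambda\|_2\big),\qquad d=\sqrt\varepsilon\,\ln(1/\varepsilon).$$
Let $\Sigma=\{\beta^*_{m^2}\le x,\ \beta_{m^2}>x-d\}$. For small $\varepsilon$, the reflection principle gives
$$P(\Sigma)=\frac1m\int_0^d\Big[\Phi'\Big(\frac{x-y}m\Big)-\Phi'\Big(\frac{x+y}m\Big)\Big]dy\le\frac{d^2}{\sigma^2}.$$
Define $r_1>0$ by $e^{-r_1^2/2}=d^2/\sigma^2$, so that $r_1\sim r$. The stopping time $\tau=(m+Lr_1\mathbf 1_\Sigma)^2$ satisfies the assumption of Corollary 3.1. Hence $\beta_{\cdot\wedge\tau}$ has a time-changed copy $M\in\mathcal M(\sigma,c)$.

Let $t_1=(m+Lr_1)^2$. If $\beta^*_{t_1}>x\ge\beta^*_\tau$, then $\Sigma$ fails and $\beta_{m^2}\le x-d$. So $\beta$ rises by more than $d$ during $[m^2,t_1]$. Since $t_1-m^2=O(\varepsilon r)$, this has probability at most
$$\exp\Big(-\frac{d^2}{2(t_1-m^2)}\Big)=o(\varepsilon).$$
Therefore
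$$P(M^*>x)\ge f(m+Lr_1)-o(\varepsilon)=f(\sigma)+\frac{1+o(1)}{1+\delta}f'(\sigma)\varepsilon r .$$
Letting $\delta\to0$ finishes the proof. ∎

### 4.2. Small balls at the critical radius

The upper tail of $V$ suggests the radius $\frac\pi2\sqrt c$, because of (3.5). Under the tail bound alone, the probability of staying inside this radius can be zero, as a rescaling of $\beta_{\cdot\wedge\zeta}$ shows. Under H$(0,c)$ it cannot. By scaling we take $c=1$.

**Proposition 4.2.** *(i) For every $a\in(0,\pi/2)$, there is an Itô integral satisfying H$(0,1)$ with $|M_T|=a$ a.s.*

*(ii) Let*
$$p(\sigma)=\inf_{M\in\mathcal M(\sigma,1)}P\big(\sup_t|M_t|<\pi/2\big).$$
*Then $p(\sigma)>0$ for every $\sigma>0$, and*
$$p(\sigma)=\exp\Big(-\exp\exp\big(\tfrac12(\sigma+O(1))^2\big)\Big)\quad\text{as }\sigma\to\infty.$$

*Proof.* (i) By (3.5) and scaling, Brownian motion stopped on leaving $(-a,a)$ has $c_0(X)=(2a/\pi)^2<1$. Apply Corollary 3.2.

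(ii) Let $M\in\mathcal M(\sigma,1)$. By Lemma 2.3(i), $\sqrt V$ has a $1$-Lipschitz majorant of mean at most $\sigma$. Choose $R$ with $\ell(R)=\sigma+C_0+1$. The conclusion of Theorem 3.2 then fails, so its hypothesis fails too. Hence $p(\sigma)\ge\frac18e^{-R^2/2}$.

For the reverse bound, let $\sigma$ be large and choose $R'$ with $\ell(R')=\sigma-1-\|\Lambda\|_2$. Apply Theorem 3.1 on $[0,T/2]$ to $\beta$ stopped at $\zeta\wedge R'^2$, with $g(v)=\sqrt v-1$. The copy satisfies both $\sqrt V\le R'$ and $\sqrt V\le1+\Lambda+\ell(\Lambda)$. Thus
$$\sqrt V\le1+\Lambda+\ell(R'),$$
and the copy belongs to $\mathcal M(\sigma,1)$ by Lemma 2.3(ii). By (3.5),
$$p(\sigma)\le P(\zeta>R'^2)\le\tfrac4\pi e^{-R'^2/2}.$$
Since $\ell(R)$ and $\ell(R')$ both equal $\sigma+O(1)$, the two bounds give the stated formula. ∎
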